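# On the Regret of Reinforcement Learning with Time-Varying Policy Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-horizon problem, the optimal decision rule usually changes with time. We ask what it costs to learn an optimal policy when the rule at each of the $H$ epochs is only known to lie in a class $\mathcal F$. For deterministic systems with two actions and a unique optimal policy, we show that there are exactly three answers. The minimax regret is $\Theta(H)$ if $\mathcal F$ has finite eluder dimension, and $\Theta(2^H)$ if $\mathcal F$ has infinite star number. For every other class, including thresholds on the line, it equals $2^{\sqrt{2H}}$ up to polynomial factors. The algorithm attaining this rate needs neither a simulator nor a gap in the optimal $Q$-function.

## 1 Introduction

Prior knowledge about a control problem often concerns the form of its solution. One may know that a machine should be replaced once its wear passes some level, while knowing little about the dynamics or the costs. Mou, Wen and Chen [1] studied what such knowledge is worth. They showed that if the unique optimal policy of a deterministic system lies in a known space $\Theta$, then regret $O(H\dim_E(\Theta))$ is achievable, where $\dim_E$ is an eluder dimension for policies.

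With a finite horizon, the replacement level generally depends on the time remaining. The natural policy space is then a product $\mathcal F^H$, with one rule from a class $\mathcal F$ for each epoch. Already for thresholds the eluder dimension is infinite, and the bound of [1] gives nothing. This raises two questions:

1. When the rule may change with time, is finite eluder dimension necessary for polynomial regret?
2. When it is infinite, how much can be saved over trying all $2^H$ action sequences?

We answer both, for every class $\mathcal F$ of binary decision rules.

- If $\mathcal F$ has finite star number $\mathfrak s$, a randomized algorithm has regret $O(\mathfrak s^2H^{9/2}2^{\sqrt{2H}})$.
- If $\mathcal F$ has infinite Littlestone dimension, every algorithm has worst-case regret $\Omega(H^{-1/2}2^{\sqrt{2H}})$. The exponents match, including the constant.
- The minimax regret of every nontrivial class is $\Theta(H)$, $2^{\sqrt{2H}+O(\log H)}$ or $\Theta(2^H)$. It is polynomial exactly when the eluder dimension of $\mathcal F$ is finite.

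The closest earlier work is [1], whose model we use. For product spaces, our results show that its sufficient condition is also necessary, and they improve its bound from quadratic to linear in $H$. To our knowledge, no subexponential bound was known for time-varying thresholds. Indeed, Theorem 3 of [1] asserts a lower bound of order $2^H$ against deterministic algorithms whenever the Littlestone dimension is infinite. That assertion is incorrect under the uniqueness assumption made there, as Section 4.1 explains. Our proofs do not use it.

### 1.1 Preliminaries and Problem Setup

We consider deterministic systems with horizon $H$, actions $\{0,1\}$ and a fixed initial state. The total reward of every episode lies in $[0,1]$. Transitions and rewards are unknown. Each state–epoch pair carries a feature in a set $\mathcal C$, which the agent observes on visiting it.

We unroll the system into a binary tree. A *node* is an action string $u$ of length $|u|\le H$, called its depth. Nodes of depth $H$ are *leaves*, and the others are *internal*. An internal node has the feature $\phi(u)$ of the state it leads to. Let $V(u)$ be the largest total reward of an episode beginning with $u$. Any node can be visited at the cost of one episode.

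Throughout, $\mathcal F\subseteq\{0,1\}^{\mathcal C}$ is known and contains at least two functions. The following is Assumption 1 of [1] for $\Theta=\mathcal F^H$, imposed at reachable states.

**Assumption 1.** Every internal node $u$ has a unique optimal action $y(u)$, that is, $V(u0)\ne V(u1)$. There are $f_0^*,\dots,f_{H-1}^*\in\mathcal F$ such that $y(u)=f^*_{|u|}(\phi(u))$ for every such $u$.

We call $y(u)$ the *label* of $u$. The *optimal path* from $u$ consists of the internal nodes met by following labels from $u$. If $R_t$ is the total reward in episode $t$, the minimax regret is
$$
\mathcal R^*(\mathcal F,H)=\inf_{\mathsf{Alg}}\ \sup_{\mathcal M}\ \sup_{T}\ \mathbb E\sum_{t=1}^T\big(V(\varnothing)-R_t\big).
$$
Here $\mathsf{Alg}$ may be randomized, and $\mathcal M$ ranges over systems satisfying Assumption 1. Regret is at most the expected number of episodes spent finding the optimal path from the root.

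### 1.2 Additional related works

The eluder dimension is due to Russo and Van Roy [2]. Wen and Van Roy [3] used it for value function classes in deterministic systems. The star number was introduced for active learning by Hanneke and Yang [4], and both quantities appear in bounds for contextual bandits [5]. Li, Kamath, Foster and Srebro [6] showed that the eluder dimension is finite exactly when the star number and threshold dimension are.

Exponential lower bounds for realizable policy learning appear in [7, 8]. Agnostic policy learning has been analyzed through spanning capacity [9, 10], which on the tree can equal $2^H$ for every space considered here. Li [11] recently obtained a rate $\exp(\Theta(\sqrt H))$ for finite realizable classes, also by dividing the horizon into blocks. That result concerns stochastic systems with resets to a distribution of bounded pushforward concentrability, where estimation errors grow across blocks. Our setting has no estimation error and no coverage assumption.

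Our algorithm solves a random subproblem, discards what that solution settles, and recurses on the rest. This pattern comes from Clarkson [12] and Karger, Klein and Tarjan [13]. The analysis adapts the sampling lemma of Gärtner and Welzl [14] and backwards analysis [15]. Our lower bound is built on a binary counter, a device familiar from lower bounds for policy iteration [16].

## 2 Combinatorial notions of policy space complexity

We recall three notions in the form they take for binary rules.

**Definition 1 (Eluder dimension).** A sequence $x_1,\dots,x_m\in\mathcal C$ is *independent* if, for each $i$, two members of $\mathcal F$ agree on $x_1,\dots,x_{i-1}$ and differ at $x_i$. The supremum of the lengths of such sequences is $\dim_E(\mathcal F)$.

**Definition 2 (Star number).** Points $x_1,\dots,x_m$ form a *star* with center $f\in\mathcal F$ if, for each $i$, some member of $\mathcal F$ differs from $f$ at $x_i$ and at no other $x_j$. The supremum of the sizes of stars is $\mathfrak s=\mathfrak s(\mathcal F)$.

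**Definition 3 (Littlestone dimension).** A *shattered tree* of depth $L$ is a family of points $x_\sigma$, indexed by binary strings of length less than $L$, with the following property. For every $b\in\{0,1\}^L$, some $f\in\mathcal F$ satisfies $f(x_{b_1\cdots b_{t-1}})=b_t$ for all $t$. The supremum of such $L$ is $\dim_L(\mathcal F)$.

Stars and branches of shattered trees are independent sequences, so $\max\{\mathfrak s,\dim_L\}\le\dim_E$. The following converse is due to [6], for a slightly different definition of $\dim_E$. Appendix B gives their Ramsey argument for Definition 1.

**Proposition 1.** If $\dim_E(\mathcal F)=\infty$ and $\mathfrak s(\mathcal F)<\infty$, then $\dim_L(\mathcal F)=\infty$.

### 2.1 Examples

**Example 1 (Algebraic rules).** Linear functions on $\mathbb F_2^D$ have finite eluder dimension, as do Boolean functions with a prescribed Fourier support [1, Section 2.1].

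**Example 2 (Thresholds).** The rules $\mathbf 1\{x\ge\theta\}$ on $\mathbb R$ have infinite Littlestone dimension, by bisection. Their star number is $2$: given two points on the same side of the center's threshold, one cannot flip the farther without flipping the nearer. With a separate threshold for each of $m$ observed operating modes, the star number is $2m$.

**Example 3 (Intervals and halfplanes).** Intervals on $\mathbb R$ have infinite star number. So do affine halfplanes, as any finite set of points on a circle shows.

## 3 Subexponential Regret under a Finite Star Number

### 3.1 A policy learning algorithm

Let $K$ be a set of internal nodes. An internal node $u$ is *determined by $K$* if every $f\in\mathcal F$ that fits the labels of the nodes of $K$ at depth $|u|$ also fits the label of $u$. This relation is monotone in $K$. It is also transitive: if $K$ determines every node of $K'$, then $K$ determines everything that $K'$ does.

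The agent maintains a growing set $K$ of nodes whose features and labels it knows. Below, "determined" refers to the current $K$ unless another set is named. On seeing $\phi(u)$, the agent can tell whether $u$ is determined, and if so it knows $y(u)$. This takes one call to the elimination oracle of [1].

A node is *solved* if every node on its optimal path is determined. Leaves are always solved. To *test* $u$, the agent plays $u$ and then follows determined actions for as long as it can. This single episode shows whether $u$ is solved, and if so it reveals $V(u)$.

Let $n$ be the least integer with $n(n+1)/2\ge H$. Divide the horizon into blocks of lengths
$$
k_0=H-\tfrac{n(n-1)}2,\qquad k_i=n-i\quad(1\le i<n). \tag{1}
$$
Thus $1\le k_i\le n-i$ for all $i$. Block $i$ starts at depth $h_i=\sum_{j<i}k_j$, and $h_n=H$.

To *probe* a node $v$ with $h_i\le|v|<h_{i+1}$, the agent tests all its descendants at depth $h_{i+1}$. This takes at most $2^{k_i}$ episodes. If all are solved, their values give $y(v)$, and $v$ is added to $K$. Otherwise the probe *fails*.

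> **Algorithm 1.** $\mathsf{Solve}(P,i)$, for a set $P$ of nodes at depth $h_i$.
>
> 1. If $i=n$, return.
> 2. Let $Q$ be the set of descendants of $P$ at depth $h_{i+1}$. Put each in $S$ independently with probability $q_i=2^{-k_i}/n$. Call $\mathsf{Solve}(S,i+1)$.
> 3. Set $A_{h_i}=P$. For $h=h_i,\dots,h_{i+1}-1$:
>    - (a) Visit every node of $A_h$ to observe its feature.
>    - (b) Scan $A_h$ in uniformly random order, probing each node that is undetermined at its turn. Stop the scan at the first failed probe.
>    - (c) Form $A_{h+1}$ from the optimal child of each determined node of $A_h$ and both children of every other node of $A_h$.
> 4. Call $\mathsf{Solve}(A_{h_{i+1}},i+1)$.
> 5. Test each node of $A_{h_{i+1}}$ to obtain its value. For $h=h_{i+1}-1,\dots,h_i$, compute the values and labels of the nodes of $A_h$, and add them to $K$.

The agent starts with $K$ empty and calls $\mathsf{Solve}$ on the root with $i=0$. Afterwards it follows determined actions in every episode. It does not need to know $\mathfrak s$.

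Step 2 leaves few nodes of $Q$ unsolved, but $Q$ is too large to search for them. Step 3 finds those that matter without listing $Q$. Each block doubles the number of calls, and shortening the next block by one epoch halves the cost of a probe. The block lengths therefore decrease as $n,n-1,\dots,1$, which gives $n\approx\sqrt{2H}$.

### 3.2 Regret guarantees

**Theorem 1.** Suppose that $\mathfrak s<\infty$ and Assumption 1 holds.

(a) Algorithm 1 always finds the optimal path from the root. Its expected number of episodes, and hence its regret, is $O\big(\mathfrak s^2H^{9/2}\,2^{\sqrt{2H}}\big)$.

(b) A deterministic algorithm finds this path in $O\big(\mathfrak sH\,2^{6\sqrt H}\big)$ episodes.

The implied constants are absolute.

Part (a) is proved in Section 5.1, and part (b) in Appendix A. Both proofs use $\mathcal F$ one depth at a time. They therefore apply to any policy space, product or not, whose rules at each epoch have star number at most $\mathfrak s$.

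### 3.3 A matching lower bound on the regret

**Theorem 2.** Let $n\ge1$ be any integer with $n(n+1)/2\le H$ and $2^{n-1}\le\dim_L(\mathcal F)$. Then
$$
\mathcal R^*(\mathcal F,H)\ \ge\ \frac{2^n}{4n+2}-\frac12 .
$$
This holds even for systems with $|V(u0)-V(u1)|\ge 1/(2H)$ at every internal node.

The proof is in Section 5.2. It shows that an inverse-polynomial gap in the optimal $Q$-function does not change the rate. Resets to visited states do not change it either, since in a deterministic system the agent can replay the actions leading to them.

## 4 The Three Rates

**Theorem 3.** Every class $\mathcal F$ with at least two functions falls under exactly one of the following cases.

1. If $\dim_E(\mathcal F)<\infty$, then
$$\tfrac14(H-2)\le\mathcal R^*(\mathcal F,H)\le 2H\dim_E(\mathcal F)+1 .$$
2. If $\dim_E(\mathcal F)=\infty$ and $\mathfrak s<\infty$, then for absolute constants $c,C>0$ and all large $H$,
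$$c\,H^{-1/2}\,2^{\sqrt{2H}}\le\mathcal R^*(\mathcal F,H)\le C\,\mathfrak s^2H^{9/2}\,2^{\sqrt{2H}} .$$
3. If $\mathfrak s=\infty$, then
$$\tfrac14(2^H-1)\le\mathcal R^*(\mathcal F,H)\le2^H .$$

The proof is in Section 5.3. Examples 1, 2 and 3 fall under the respective cases. The upper bounds in cases 1 and 3 are deterministic. By Theorem 1(b), the same classification thus holds for deterministic algorithms, with rate $2^{\Theta(\sqrt H)}$ in case 2.

### 4.1 Comparison with stationary policies

For thresholds, the superpolynomial cost comes from the dependence on time.

**Proposition 2.** Suppose that Assumption 1 holds with $f_h^*(x)=\mathbf 1\{x\ge\theta^*\}$ for a single $\theta^*\in\mathbb R$. Then a deterministic algorithm finds the optimal path from the root in at most $H^2+2H$ episodes.

The proof is in Appendix C. Both this proposition and Theorem 1(b) contradict Theorem 3 of [1], read under that paper's standing uniqueness assumption.

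The argument in [1] gives larger rewards to leaves visited later. It concludes that the optimal action at a node is the opposite of the first action tried there. In fact the optimal action points to the last leaf discovered below the node. That leaf lies in the first subtree whenever the agent returns to that subtree last, so the constructed optimal policy need not belong to the class.

## 5 Proofs

### 5.1 Proof of Theorem 1(a)

We use three lemmas, proved in Sections 5.1.1–5.1.3. The first is a known property of the star number [4].

**Lemma 1.** In any set $A$ of internal nodes of equal depth, at most $\mathfrak s$ nodes $v$ are not determined by $A\setminus\{v\}$.

**Lemma 2.** Let $Q$ be a set of nodes of equal depth, and let $S$ contain each independently with probability $q$. Once all nodes of $S$ are solved, the expected number of unsolved nodes of $Q$ is at most $\mathfrak sH/q$.

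**Lemma 3.** Suppose that in a scan (step 3(b)), probes can fail only on a set $D$ fixed before the order is drawn. In expectation, the scan makes at most $\mathfrak sH$ probes and leaves at most $\mathfrak sH|D|$ nodes undetermined.

*Correctness.* We show by downward induction on $i$ that all nodes of $P$ are solved when $\mathsf{Solve}(P,i)$ returns. This is trivial for $i=n$.

For $i<n$, step 4 solves $A_{h_{i+1}}$, so the tests in step 5 give exact values. Each node of $A_h$ either has both children in $A_{h+1}$, or has a known label and its optimal child in $A_{h+1}$. Step 5 therefore computes all values and labels correctly. The optimal path from a node of $P$ passes through the sets $A_h$ and reaches a solved node of $A_{h_{i+1}}$. Hence every node on it is determined.

*One call.* Condition on the history at the start of a call with $i<n$. Then $\mathbb E|S|=|P|/n$. Let $U$ be the set of nodes of $Q$ that are unsolved after step 2. By Lemma 2,
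$$\mathbb E|U|\le \mathfrak sHn2^{k_i}.$$

Solved nodes stay solved, so a probe can fail only at an ancestor of a node of $U$. There are at most $|U|$ such ancestors at each depth. The difference $|A_{h+1}|-|A_h|$ is the number of nodes left undetermined by the scan of $A_h$. Applying Lemma 3 at each of the $k_i\le n$ depths gives
$$
\mathbb E|A_{h_{i+1}}|\le|P|+n\,\mathfrak sH\,\mathbb E|U|\le |P|+\mathfrak s^2H^2n^22^{k_i}. \tag{2}
$$
The sizes $|A_h|$ are nondecreasing, so steps 3(a) and 5 use at most $(n+1)|A_{h_{i+1}}|$ episodes. By Lemma 3, the probes use at most $n\mathfrak sH2^{k_i}$ episodes in expectation.

*All calls.* There are $2^i$ calls with index $i$, and $2^i2^{k_i}\le2^n$. Let $M_i$ be the expected sum of $|P|$ over these calls, and put $B=\mathfrak s^2H^2n^22^n$. Then $M_0=1$. Adding the expected sizes of the two recursive arguments and using (2),
$$M_{i+1}\le(1+1/n)M_i+B.$$
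Hence $M_i\le e(1+nB)$ for all $i\le n$. The expected number of episodes is at most
$$
\sum_{i=0}^{n-1}\Big((n+1)M_{i+1}+n\mathfrak sH2^n\Big)=O(n^3B)=O(\mathfrak s^2H^2n^52^n).
$$
Finally, $n(n-1)/2<H$ implies $n<\sqrt{2H}+1$, which gives the stated bound. ∎

#### 5.1.1 Proof of Lemma 1

Let $h$ be the common depth. For each such $v$, some member of $\mathcal F$ differs from $f_h^*$ at $\phi(v)$ and agrees with it at the features of all other nodes of $A$. The features of these nodes $v$ therefore form a star with center $f_h^*$. ∎

#### 5.1.2 Proof of Lemma 2

For $W\subseteq Q$, let $\Gamma(W)$ be the union of the optimal paths from the nodes of $W$. For $v\in Q$, let $E_v$ be the event that some node of $\Gamma(\{v\})$ is not determined by $\Gamma(S\setminus\{v\})$.

Once $S$ is solved, $K$ determines all of $\Gamma(S)$. By transitivity, $E_v$ holds for every unsolved $v$. It thus suffices to bound $\sum_v\mathbb P(E_v)$.

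Suppose that $v\in S$ and $E_v$ holds, with witness $u\in\Gamma(\{v\})$. Then $u$ lies on the optimal path from no other node of $S$. Since $\Gamma(\{v\})$ has only one node at depth $|u|$, the node $u$ is not determined by $\Gamma(S)\setminus\{u\}$. Lemma 1 allows at most $\mathfrak s$ such nodes per depth, so at most $\mathfrak sH$ nodes $v\in S$ satisfy $E_v$.

The event $E_v$ is independent of $\{v\in S\}$. Therefore
$$
q\sum_{v\in Q}\mathbb P(E_v)=\mathbb E\,\big|\{v\in S:E_v\text{ holds}\}\big|\le\mathfrak sH. \qquad ∎
$$

#### 5.1.3 Proof of Lemma 3

Let $v_1,\dots,v_m$ be the random order, where $m\le2^{H-1}$. Let $Z_t$ be the number of these nodes not determined by $\{v_1,\dots,v_t\}$. Let $p_t$ be the probability that $v_{t+1}$ is one of them.

Conditioning on $v_1,\dots,v_t$ gives $p_t=\mathbb EZ_t/(m-t)$. Conditioning instead on the unordered set $\{v_1,\dots,v_{t+1}\}$ and applying Lemma 1 gives $p_t\le\mathfrak s/(t+1)$. Hence
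$$\sum_{t=0}^{m-1}p_t\le\mathfrak s\big(1+(H-1)\ln2\big)\le\mathfrak sH.$$

If the scan reaches $v_{t+1}$, then $K$ determines $v_1,\dots,v_t$. By transitivity, $v_{t+1}$ is probed with probability at most $p_t$. This proves the first claim.

If no probe fails, no undetermined node remains. If the probe at $v_{t+1}$ fails, then $v_{t+1}\in D$ and at most $Z_t$ undetermined nodes remain. Given $v_1,\dots,v_t$, the event $v_{t+1}\in D$ has probability at most $|D|/(m-t)$. The expected number remaining is therefore at most
$$
\sum_{t=0}^{m-1}\frac{|D|\,\mathbb EZ_t}{m-t}=|D|\sum_{t=0}^{m-1}p_t\le\mathfrak sH|D|. \qquad ∎
$$

### 5.2 Proof of Theorem 2

All our lower bounds use the tree itself as the system, with rewards only at the leaves. We draw the system at random. By averaging over the agent's randomness, it suffices to bound the expected regret of deterministic agents.

**Lemma 4.** Let $y$ be any assignment of actions to internal nodes. For a leaf $a$, let $\lambda(a)$ be the number of consecutive final steps of $a$ that agree with $y$. Under the rewards $\lambda(a)/(2H)$, the action $y(u)$ is optimal at every $u$, with gap at least $1/(2H)$. This remains true if the leaf with $\lambda=H$ is given reward $1$.

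*Proof.* At depth $h$, following $y$ to the end gives $\lambda\ge H-h$, whereas the other action forces $\lambda\le H-h-1$. Raising the reward of the leaf with $\lambda=H$ does not raise the value of any child reached by a wrong action. ∎

We call the second version the *suffix rewards* for $y$. Under them, every suboptimal episode has regret at least $1/2$.

#### 5.2.1 Construction

Use the blocks (1) with the $n$ of Theorem 2, so that now $k_i\ge n-i$. For every binary string $c$ of length $i<n$, draw an independent uniform *password* $w_c\in\{0,1\}^{k_i}$.

Split a leaf into blocks, $a=(a^0,\dots,a^{n-1})$. Its *score* $z=z_0\cdots z_{n-1}$ is defined recursively by
$$z_i=\mathbf 1\{a^i=w_{z_{<i}}\},\qquad z_{<i}=z_0\cdots z_{i-1}.$$
We call $z_{<i}$ the *context* of block $i$. It depends only on the actions in earlier blocks. We identify binary strings with integers, most significant bit first.

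Fix a shattered tree $(x_\sigma)$ of depth $2^{n-1}$. A node at which the $j$-th action of block $i$ is chosen, in context $c$, receives
$$
\text{label } w_c(j),\qquad \text{feature } x_\sigma\ \text{ with }\ \sigma=\big(w_{c'}(j)\big)_{c'\in\{0,1\}^i,\ c'<c},
$$
where the $c'$ are listed in increasing order. Give the leaves the suffix rewards for these labels.

For fixed $i$ and $j$, the bits $(w_c(j))_{c\in\{0,1\}^i}$ describe a path of length $2^i$ in the shattered tree. Hence one member of $\mathcal F$ fits all labels at that depth. By Lemma 4, Assumption 1 and the gap condition hold. The optimal leaf is the only one with score $2^n-1$.

#### 5.2.2 Information revealed to the agent

Give the password $w_c$ the *rank* $\rho(c)$ whose $n$-bit expansion is $c\,1\,0\cdots0$. An episode with score $z$ has the following properties.

- **(P1)** The features in blocks $0,\dots,i$ are determined by $z_{<i}$ and the passwords $w_{c'}$ with $|c'|=l\le i$ and $c'<z_{<l}$. Their ranks are smaller than every $n$-bit integer beginning with $z_{<i}$.
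- **(P2)** If $z_i=1$, then $\rho(z_{<i})\le z$.
- **(P3)** If $i$ is the last index with $z_i=0$, then $\rho(z_{<i})=z+1$. The reward is determined by the actions, the score and this password. If there is no such index, the reward is $1$.

Define a counter by
$$\tau_0=0,\qquad \tau_t=\max\{\tau_{t-1},z^{(t)}\}+1,$$
where $z^{(t)}$ is the score of episode $t$. Let $\mathcal G_t$ record the first $t$ scores and all passwords of rank at most $\tau_t$. Call the other passwords *hidden*. By (P1), (P3) and induction, $\mathcal G_t$ determines all actions and observations of a deterministic agent in the first $t$ episodes.

**Lemma 5.** Given $\mathcal G_t$, a hidden password $w_c$ with $|c|=i$ takes any particular value with probability at most $2^{-(n-1-i)}$.

*Proof.* Fix a possible record $\mathcal G_t$, and hence the actions played. We claim that a choice of passwords produces this record if and only if:

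- the recorded passwords have their recorded values; and
- each hidden password differs from every string played in its context.

Necessity follows from (P2), since a matched password is not hidden. For sufficiency, argue by induction over episodes and blocks. As long as the scores agree with the record, so do the observations, by (P1) and (P3). The next block of actions is then the recorded one, and the two conditions give it the recorded score bit.

Thus $w_c$ is conditionally uniform on the strings not yet played in context $c$. If $c$ was a context in episode $t'\le t$, then $z^{(t')}\ge\rho(c)-2^{n-1-i}$, and so
$$\rho(c)-2^{n-1-i}<\tau_{t'}\le\tau_t<\rho(c).$$
The counter is strictly increasing, so there are fewer than $2^{n-1-i}$ such episodes. At least $2^{k_i}-2^{n-1-i}\ge2^{n-1-i}$ strings remain. ∎

#### 5.2.3 Growth of the counter

Condition on $\mathcal G_t$, and suppose that $\tau_t<2^n$. Write $\tau_t$ as an $n$-bit string $b$, and let $z=z^{(t+1)}$.

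Let $\hat a$ be the action sequence the agent would play in episode $t+1$ if, in each block $l$, it were shown the features for context $b_{<l}$. By (P1), $\hat a$ is determined by $\mathcal G_t$. On the event $z_{<i}=b_{<i}$, the actual actions agree with $\hat a$ through the end of block $i$.

Suppose that $z>b$, and let $i$ be the first position where they differ. Then $b_i=0$, $z_i=1$ and $z-b<2^{n-i}$. Since $b_i=0$, we have $\rho(b_{<i})>b$, so $w_{b_{<i}}$ is hidden. Since $z_i=1$, this password equals $\hat a^i$. Summing over $i$ and applying Lemma 5,
$$
\mathbb E[\tau_{t+1}-\tau_t\mid\mathcal G_t]=1+\mathbb E[(z-b)^+\mid\mathcal G_t]\le1+\sum_{i=0}^{n-1}2^{n-i}\,2^{-(n-1-i)}=2n+1.
$$

Let $N$ be the first $t$ with $\tau_t\ge2^n$. This stopping time is at most $2^n$, so
$$2^n\le\mathbb E\tau_N\le(2n+1)\,\mathbb EN.$$
An optimal episode raises the counter to at least $2^n$. The first $N-1$ episodes are therefore suboptimal, and the expected regret is at least $(\mathbb EN-1)/2$. This proves the theorem. ∎

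### 5.3 Proof of Theorem 3

The cases are exhaustive, and they are disjoint because $\mathfrak s\le\dim_E$.

**Case 1, upper bound.** We use a recursive form of the stack algorithm of [1]. To evaluate a node $u$, test it. If it is solved, return its value. Otherwise let $v$ be the first undetermined node met. Evaluate $v0$ and $v1$, add $v$ to $K$ with the better action as its label, and return the larger value. By downward induction on depth, this returns $V(u)$ and leaves $u$ solved.

The two recursive evaluations add only nodes deeper than $v$, so $v$ is still undetermined when it is added. The features added at any one depth thus form an independent sequence. At most $H\dim_E(\mathcal F)$ nodes are added in total. Each causes two evaluations, and each evaluation uses one episode of its own. Evaluating the root takes at most $2H\dim_E(\mathcal F)+1$ episodes.

**Case 1, lower bound.** Give every node the same feature, one at which $\mathcal F$ takes both values. Draw one uniform label for each depth, independently, and use the suffix rewards.

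After each episode, reveal the labels not yet revealed, from the last depth backwards. Stop just after revealing one that the episode got wrong. The revealed labels determine the reward, and the others remain uniform. Each episode therefore reveals at most two new labels in conditional expectation.

Let $N\le H$ be the episode after which all labels are revealed. Then $\mathbb EN\ge H/2$. An optimal episode reveals all labels, so the regret is at least $(\mathbb EN-1)/2\ge(H-2)/4$.

**Case 2.** The upper bound is Theorem 1(a). By Proposition 1, $\dim_L(\mathcal F)=\infty$. Apply Theorem 2 with the largest $n$ such that $n(n+1)/2\le H$. This $n$ satisfies $\sqrt{2H}-3/2<n<\sqrt{2H}$, which gives the lower bound.

**Case 3.** Trying every leaf gives the upper bound. For the lower bound we hide a rewarding leaf, as in [7, 9].

Take a star of size $2^{H-1}$ with center $f$. At each depth, give the nodes distinct points of the star as features. Start from the rewards $\lambda/(2H)\le1/2$ of Lemma 4 for $y=f\circ\phi$. Then raise the reward of one uniformly random leaf to $1$.

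Optimal actions remain unique, and they can change only at ancestors of that leaf. At each depth they differ from $f$ on at most one point of the star, so Assumption 1 holds. Until the agent reaches the chosen leaf, its observations do not depend on which leaf was chosen. It therefore misses at least $(2^H-1)/2$ times in expectation, and each miss costs at least $1/2$. ∎

## 6 Conclusion and Discussions

For time-varying binary policies in deterministic systems, the eluder dimension decides whether the regret is polynomial, and the star number decides whether it is subexponential. All classes between these two boundaries share the rate $2^{\sqrt{2H}}$, up to polynomial factors.

Several questions remain. For deterministic algorithms, we have located the coefficient of $\sqrt H$ in the exponent only between $\sqrt2$ and $6$. For thresholds, the full lower bound uses features with about $2^{\sqrt{2H}}$ bits, and we have not determined the rate at polynomial precision. We have also not treated larger action sets or stochastic transitions.

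## Appendix

### A Proof of Theorem 1(b)

We replace random samples by $\varepsilon$-nets in the sense of [17].

**Lemma 6.** Let $A$ be a set of internal nodes of equal depth, and let $r\ge1$. From the features alone, one can choose $N\subseteq A$ with $|N|\le3\mathfrak sHr$ such that at most $|A|/r$ nodes of $A$ are not determined by $N$.

*Proof.* For $f\in\mathcal F$ and $W\subseteq A$, let $D(f,W)$ be the set of $u\in A$ such that some member of $\mathcal F$ agrees with $f$ on $\phi(W)$ and differs from it at $\phi(u)$.

Choose a minimal $W'\subseteq W$ with $D(f,W')=D(f,W)$. Each $v\in W'$ lies in $D(f,W'\setminus\{v\})$, since otherwise deleting $v$ would leave the set of agreeing functions unchanged. The features of $W'$ thus form a star, and $|W'|\le\mathfrak s$.

The set $D(f,W')$ depends only on $W'$ and the values of $f$ there. So there are at most $(2|A|+1)^{\mathfrak s}\le4^{\mathfrak sH}$ distinct sets $D(f,W)$.

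Build $N$ greedily so that it meets all such sets of size greater than $|A|/r$. At each step, some node lies in at least a $1/r$ fraction of the sets not yet met. Hence $r\mathfrak sH\ln4+1\le3\mathfrak sHr$ steps suffice. For every $f$, the set $D(f,N)$ is disjoint from $N$, so it has at most $|A|/r$ elements. Taking $f$ to be the optimal rule at this depth proves the lemma. ∎

Let $k=\lceil\sqrt H\rceil$, and divide the horizon into at most $k$ blocks of length at most $k$. Put
$$r=2^{2k+1},\qquad p=3\mathfrak sHr,\qquad m=2^{k+1}p.$$
We recursively solve any set $P$ of at most $m$ nodes at the start of a block. Sets of leaves require no work.

A family with at most $p$ nodes at each depth of the block has at most $p(2+4+\dots+2^k)\le m$ descendants at the end of the block. The whole family can therefore be labeled with one recursive call and at most $m$ tests. The procedure is as follows.

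1. Visit all nodes of the block at or below $P$, using at most $m2^k$ episodes.
2. At each depth, choose a net for these nodes by Lemma 6. Label all the nets with one recursive call.
3. At most $m2^k/r=p$ nodes per depth remain undetermined. Label them with a second call.
4. The optimal paths from $P$ are now known to the end of the block. Solve their at most $m$ endpoints with a third call.

There are fewer than $3^k$ calls on sets of internal nodes, and each uses at most $m(2^k+2)$ episodes of its own. Since $m=12\,\mathfrak sH\,8^k$, the total is $O(\mathfrak sH\,48^k)=O(\mathfrak sH\,2^{6\sqrt H})$. ∎

### B Proof of Proposition 1

Take a very long independent sequence $(x_i)$, with witnesses $f_i,g_i$ that agree before $x_i$ and differ at $x_i$. Color each pair $j<i$ by $f_i(x_j)$. By Ramsey's theorem, we may pass to a long subsequence on which this color is a constant $b$. Exchanging $f_i$ and $g_i$ where necessary, we may also assume that $f_i(x_i)=1-b$.

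Now color each pair $i<j$ by $f_i(x_j)$, and pass to a monochromatic subsequence of length $m$. We can make $m$ as large as we wish.

If the color is $b$, then $x_1,\dots,x_{m-1}$ form a star with center $f_m$. For $m>\mathfrak s+1$, the color is therefore $1-b$, and $f_i(x_j)=1-b$ exactly when $j\ge i$. These are $m$ distinct thresholds, and bisection gives a shattered tree of depth $\lfloor\log_2m\rfloor$. ∎

### C Proof of Proposition 2

We find the label of any node $v$ at depth $h$ in at most $2(H-h)+1$ episodes. Doing so along the optimal path from the root gives the total $H^2+2H$.

Use one episode to observe $x=\phi(v)$. Maintain numbers $\alpha\le x\le\beta$ and an internal node $u$ such that
$$\theta^*\notin(\alpha,\beta],\qquad\phi(u)\in[\alpha,\beta].$$
Initially $\alpha=\beta=x$ and $u=v$.

In each round, run the stationary rules $\mathbf 1\{\phi\ge\alpha\}$ and $\mathbf 1\{\phi>\beta\}$ from $u$. They take different actions at $u$. Choose one whose total reward is no larger than the other's. By uniqueness, it did not follow the optimal path from $u$.

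- Suppose it is the first rule. Let $\alpha'$ be the largest feature below $\alpha$ on its path from $u$, or $-\infty$ if there is none. Every threshold in $(\alpha',\alpha]$ produces that same path, so $\theta^*\notin(\alpha',\beta]$. If $\alpha'=-\infty$, then $\theta^*>x$ and $y(v)=0$. Otherwise replace $\alpha$ by $\alpha'$, and $u$ by a node on the path with that feature.
- Suppose it is the second rule. Let $\beta'$ be the smallest feature above $\beta$ on its path from $u$, or $+\infty$ if there is none. Every threshold in $(\beta,\beta']$ produces that same path, so $\theta^*\notin(\alpha,\beta']$. If $\beta'=+\infty$, then $\theta^*\le x$ and $y(v)=1$. Otherwise replace $\beta$ by $\beta'$, and $u$ by a node on the path with that feature.

The new node has its feature outside the old interval $[\alpha,\beta]$, so it is strictly deeper than the old node. There are therefore at most $H-h$ rounds, of two episodes each. ∎
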